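# The Capacity of a Matching Rule: A Gap Theorem and a Dense Hierarchy for GNN-Based Entity Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching rule decides whether two records are duplicates from the set of fields on which they agree. Ganesan recently determined which adaptations a message-passing neural network (MPNN) needs to evaluate the threshold rules on an entity-attribute graph. We ask a quantitative question about arbitrary rules: once every adaptation and unique identifiers are granted, how large must the network be?

We answer this for every rule on a fixed number of fields. On tables of $n$ records, the least capacity (embedding bits, summed over layers) equals, within a factor $O(\log^4 n)$, the largest number of rows per attribute value in a duplicate-free table on an accepted set of fields. A single architecture with min aggregation and logarithmic depth attains this bound for all rules.

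The resulting hierarchy has a gap at the bottom and is dense above it. The capacity is either polylogarithmic or $\Omega(\sqrt n)$, and a condition on four agreement patterns decides which. Every rational number in $[1/2,1)$ is the capacity exponent of some rule, and no algorithm decides whether a given rule reaches a given exponent.

## 1 Introduction

Entity resolution seeks the records of a database that describe the same object. Since Fellegi and Sunter [11], it has usually been specified through *agreement patterns*: two records are compared field by field, and a rule says which outcomes count as a match.

Ganesan [14] studies this task on the typed entity-attribute graph, in which each record is joined to the values it holds. The rules considered there are the thresholds $\mathrm{Dup}_r$, which ask for at least $r$ shared values. On simple graphs, reverse message passing suffices for $r=1$, whereas $r\ge2$ also requires ego IDs, and hence one run of the network per record. The difference is attributed to the need to correlate identities across attributes.

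That separation concerns symmetry, and it disappears when nodes carry identifiers. It therefore leaves open which rules are expensive in themselves. An attribute node must serve all of its records with one embedding, so a limit on information remains after all symmetry has been broken. Our question is: *how does the size of the smallest adequate network depend on the matching rule?*

The answer is that a rule is expensive exactly when a table can reuse its values heavily without containing a match. Expressivity does not predict this. Within the framework of [14], the rules "exactly one field agrees" and "exactly two fields agree" both need ego IDs. Yet the first has polylogarithmic capacity and the second needs $\Omega(\sqrt n)$.

**Contributions.** Theorem 1 determines the capacity of every rule within a factor $O(\log^4n)$. Theorem 2 proves the gap between polylogarithmic capacity and $\sqrt n$, and identifies the rules on each side. Theorem 3 shows that every rational exponent in $[1/2,1)$ occurs. Theorem 4 combines Theorem 1 with known results on matroids to show that comparing the exponent with a given rational is undecidable.

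## 2 Problem Formulation

Fix the number $k$ of fields. An *$n$-table* is a set of *records* $v=(v_0,v_1,\dots,v_k)\in[n]^{k+1}$ whose *identifiers* $v_0$ are distinct. It therefore has at most $n$ records.

Its graph has an entity node for each record, and an attribute node $(i,c)$ for each value $c$ occurring in field $i\in[k]$. An edge of type $i$ runs from $v$ to $(i,v_i)$. This is a simple typed entity-attribute graph in the sense of [14]. A missing entry can be represented by a value that no other record uses.

### 2.1 Matching Rules as Binary Node Classification

For tuples $p,q$ with the same index set, write $\mathrm{ag}(p,q)=\{i:p_i=q_i\}$.

**Definition 1.** A *matching rule* is a nonempty family $\Phi$ of nonempty subsets of $[k]$. Its members are the *accepted* patterns, and the other subsets of $[k]$ are *rejected*. A record $v$ is a *partner* of $u$ if $\mathrm{ag}(u,v)\in\Phi$. We set $\mathrm{Dup}_\Phi(u)=1$ if $u$ has a partner in the table, and $\mathrm{Dup}_\Phi(u)=0$ otherwise.

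No record is its own partner, since $0\in\mathrm{ag}(u,u)$. The predicate $\mathrm{Dup}_r$ is the case $\Phi=\{S:|S|\ge r\}$.

### 2.2 Duplicate-Free Density

**Definition 2.** Let $S\in\Phi$. A nonempty finite set $F\subseteq\mathbb N^S$ is a *duplicate-free $S$-family* if $\mathrm{ag}(x,y)$ is rejected for all distinct $x,y\in F$. Its set of values is $\mathrm{Val}(F)=\{(i,x_i):x\in F,\ i\in S\}$. The *density* of $\Phi$ is

$$
\rho_\Phi(n)=\max\frac{|F|}{|\mathrm{Val}(F)|},
$$

where the maximum is over all $S\in\Phi$ and all duplicate-free $S$-families with $|F|\le n$.

A single tuple shows that $\rho_\Phi(n)\ge1/k$. We repeatedly use the following observation, valid for $\alpha\ge1$ and $|F|\le n$:

$$
|F|\le|\mathrm{Val}(F)|^{\alpha}
\quad\Longrightarrow\quad
\frac{|F|}{|\mathrm{Val}(F)|}\le|F|^{1-1/\alpha}\le n^{1-1/\alpha}.
\tag{1}
$$

### 2.3 Research Question

Let $\kappa_\Phi(n)$ be the least capacity of an MPNN that computes $\mathrm{Dup}_\Phi$ on $n$-tables, as defined in Section 4.1. We ask how $\kappa_\Phi$ depends on $\Phi$, and which values are taken by the *exponent*

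$$
\beta(\Phi)=\limsup_{n\to\infty}\frac{\log\kappa_\Phi(n)}{\log n}.
$$

**Notation.** Throughout, $n\ge2$ and $\log$ is to base 2. Implied constants may depend on $k$, and $\tilde\Theta$ hides powers of $\log n$. Shannon entropy is denoted by $H$.

### 2.4 Motivation: Why General Rules

Disagreement is evidence too. An audit may look for records with the same tax number and different names, or for records that are similar without being identical. Such rules are not monotone. Both the unexpectedly cheap rules and the new exponents found below arise only outside the monotone class.

## 3 Related Work

The closest work is Ganesan [14], which builds on the adaptations of Egressy et al. [9]. It treats threshold rules and proves no lower bound on embedding size. Random node features make MPNNs universal at each fixed graph size [1], although Lipschitz networks of this kind are not universal uniformly across sizes [19].

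Loukas [17] introduced depth times width as a capacity measure and derived lower bounds from distributed computing. In that literature, Drucker, Kuhn and Oshman [8] proved that detecting a 4-cycle takes $\tilde\Theta(\sqrt n)$ CONGEST rounds. Rohatgi et al. [20] bound capacity by counting the states of a set of bottleneck nodes. The proof of Theorem 1(a) is an entropy version of their argument.

Theorem 1(b) draws on three classical ideas: representative families [18], colour-coding [2], and charging the edges of a sparse graph to its vertices [5]. Theorem 1 as a whole resembles results for constraint satisfaction, where an extremal quantity called non-redundancy governs sparsification [3] and streaming space [21].

Duplicate-free families are a partite version of the restricted-intersection systems of Deza, Erdős and Frankl [7]. The proof of Theorem 2(b) uses a short variant of Füredi's delta-system method [13]. Frankl [12] showed that all rationals at least 1 occur as exponents of restricted-intersection systems. Brakensiek et al. [4] proved the analogue for non-redundancy, using coordinates that encode tuples of other coordinates together with Shearer's inequality. Theorem 3 uses the same device.

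Theorem 4 rests on an undecidability theorem of Yashfe [22]. The link between almost entropic matroids and families whose intersections are flats appears in Kupavskii and Terekhov [16]. Related entropy bounds for tables with functional dependencies are due to Gogacz and Toruńczyk [15]. We include a proof of the form of this link that we need.

### 3.1 Main Contributions

To our knowledge, the following are new.

1. **One near-optimal architecture for all rules.** Its sampling and comparison steps are the same for every rule, and it meets the bottleneck bound even when the rule is not monotone.
2. **A gap with an explicit criterion.** The exponents in [4, 12] have no such gap. It appears here because the density ranges over every accepted pattern.
3. **All rational exponents above the gap.** This requires controlling every accepted pattern at once, which we do by indexing fields with subspaces.

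## 4 Preliminaries

### 4.1 MPNNs and Capacity

Each node $v$ has a static input $\xi(v)$, consisting of its type, its label (identifier or value), and a private random string. The embedding $h^{(0)}(v)$ is empty. For $t=1,\dots,K$,

$$
h^{(t)}(v)=\mathrm{UPDATE}^{(t)}\Bigl(\xi(v),\,h^{(t-1)}(v),\,\mathrm{AGG}^{(t)}\{\!\{(h^{(t-1)}(v'),e_{vv'}):v'\sim v\}\!\}\Bigr)\in\{0,1\}^{w_t}.
$$

Here $e_{vv'}$ records the type and direction of the edge, so reverse message passing is included. The output $\hat y(v)$ is a function of $\xi(v)$ and $h^{(K)}(v)$. All functions may depend on $n$. The *depth* is $K$, the *width* is $\max_tw_t$, and the *capacity* is $\sum_tw_t$.

We use two classes of networks.

- An *unrestricted network* has arbitrary aggregation and update functions. It may also use port numbers, shared randomness, and a virtual node joined to all nodes by unlabelled edges.
- A *min-network* has no ports, shared randomness or virtual node. Its aggregation maps each message to a vector of integers, of total bit length at most the width, and takes the coordinatewise minimum.

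We define $\kappa_\Phi(n)$ as the least capacity of an unrestricted network such that $\Pr[\hat y(u)=\mathrm{Dup}_\Phi(u)]\ge2/3$ for every $n$-table, port numbering and record $u$.

Ego IDs are covered by this definition. Suppose a network of depth $K$ and width $w$ is run $P$ times, each time marking a prescribed set of identifiers. Placed side by side, these runs form one network of capacity $O(PKw)$.

### 4.2 Results Used Without Proof

Besides Hall's theorem and basic properties of entropy, we use three results.

**Sunflower lemma** [10]. Among more than $s!\,(p-1)^s$ distinct $s$-element sets, there are $p$ whose pairwise intersections are all equal.

**Shearer's inequality** [6]. Let $1\le d\le s$. If every projection of a finite set $G$ of $s$-tuples onto $d$ coordinates has at most $N$ elements, then $|G|\le N^{s/d}$.

**Yashfe's theorem** [22]. Call a function on the subsets of a finite set *almost entropic* if it is a pointwise limit of functions $A\mapsto H((X_i)_{i\in A})$, for random variables on finite probability spaces. These functions form a closed convex cone [23]. No algorithm decides whether the rank function of a given finite matroid is almost entropic.

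## 5 Main Results

### 5.1 Capacity Equals Duplicate-Free Density

**Theorem 1.** *Let $\Phi$ be a matching rule and write $\rho=\rho_\Phi(n)$.*

*(a)* **(Necessity.)** *We have $\kappa_\Phi(n)\ge\rho/75$.*

*(b)* **(Sufficiency.)** *Let $2\le\lambda\le n$ be an integer and $R=\lceil3\log n/\log\lambda\rceil$. There is a min-network of depth $O(R)$ and width $O(\lambda\rho R\log^2n)$ with the following property. On every $n$-table, with probability $1-O(n^{-2})$, every record outputs its partner of least identifier, or correctly reports that it has none.*

*Consequently, $\rho/75\le\kappa_\Phi(n)=O(\rho\log^4n)$.*

The last statement follows by taking $\lambda=2$.

*Proof of part (a): necessity.*

**Construction.** Take a duplicate-free $S$-family attaining $\rho$. If it has more than $\lfloor n/2\rfloor$ tuples, keep only $\lfloor n/2\rfloor$ of them. At least a third of the tuples remain. The resulting family $F=\{x^1,\dots,x^m\}$ therefore satisfies $m/N\ge\rho/3$, where $N=|\mathrm{Val}(F)|$. Rename the values in each field so that they lie in $[m]$.

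For $z\in\{0,1\}^m$, form an $n$-table with two records for each $j\in[m]$.

- The record $u^j$ equals $x^j$ on $S$, and equals $j$ in all other coordinates, including coordinate 0.
- If $z_j=1$, the record $v^j$ equals $x^j$ on $S$ and $m+j$ elsewhere. If $z_j=0$, it equals $m+j$ everywhere.

For $l\ne j$, the pattern of $u^j$ with $u^l$ or $v^l$ is $\mathrm{ag}(x^j,x^l)$ or $\emptyset$, and so is rejected. Its pattern with $v^j$ is $S$ if $z_j=1$ and $\emptyset$ otherwise. Hence $\mathrm{Dup}_\Phi(u^j)=z_j$.

**Port numbering.** Use the field index as the outgoing port. At each attribute node, number the records $u^j$ first, in increasing order of $j$. The edges at each $u^j$ and their ports are then independent of $z$.

**The bottleneck.** Assign random strings in advance to all possible nodes, and let $\omega$ denote all the randomness of the network. Let $\Pi$ list the embeddings, at all layers, of the virtual node and of the $N$ attribute nodes in $\mathrm{Val}(F)$. If the capacity is $\kappa$, then $\Pi$ has at most $(N+1)\kappa$ bits.

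Any other neighbour of $u^j$ is adjacent only to $u^j$ and the virtual node. By induction on the layer, $(\Pi,\omega)$ determines the embeddings of $u^j$ and of these other neighbours. It therefore determines $\hat y(u^j)$.

**Conclusion.** Choose $z$ uniformly, independently of $\omega$. The binary entropy of $1/3$ is below $0.92$, so Fano's inequality gives

$$
m=H(z\mid\omega)\le H(\Pi)+\sum_jH\bigl(z_j\mid\hat y(u^j)\bigr)\le(N+1)\kappa+0.92\,m.
$$

Thus $\kappa\ge0.04\,m/N\ge\rho/75$. ∎

*Proof of part (b): sufficiency.*

**Key idea.** Attribute nodes repeatedly publish samples of their records. A record withdraws from the sampling once every conceivable partner of it could find a suitable match among the published records. The records that have not withdrawn turn out to project onto a few duplicate-free families. These are sparse, so a small sample causes most of the remaining records to withdraw.

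**The network.** Each record stores everything that its attribute nodes publish, together with the field in which it was published. A *probe* is any $p\in[n]^{k+1}$, whether or not it is in the table.

Let $p$ be a probe and $v$ a record with $\mathrm{ag}(p,v)=S\in\Phi$. The pair $(p,v)$ is *served* if some node $(i,v_i)$ with $i\in S$ has published a record $b$ such that

$$
\mathrm{ag}(p,b)\in\Phi\qquad\text{and}\qquad b_0\le v_0.
$$

The record $v$ is *$S$-live* if some pair $(p,v)$ with pattern $S$ is not served. It can test this from what it has stored. A served pair stays served.

The network has one *phase* for each $S\in\Phi$, in order of nondecreasing $|S|$. Each phase has $R$ rounds. In a round of phase $S$, every attribute node with an $S$-live neighbour publishes $W$ independent uniform samples from its $S$-live neighbours, where

$$
W=\lambda kJ\lceil\rho\rceil,\qquad J=\lceil4^k(2k+3)\ln n\rceil.
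$$

At the end, each record outputs the stored partner of least identifier, if it has stored any partner.

**Colourings.** These are used only in the analysis. A map $\chi:\{0,\dots,k\}\times[n]\to\{0,1\}$ *separates* $(p,v)$ if

$$
\chi(i,p_i)=1\quad\text{and}\quad\chi(i,v_i)=0\qquad\text{for all }i\notin\mathrm{ag}(p,v).
$$

If the pattern is accepted, there are at most $k$ such coordinates $i$, so a uniformly random map separates the pair with probability at least $4^{-k}$. Since $n^{2k+2}e^{-J/4^k}<1$, there are maps $\chi_1,\dots,\chi_J$ such that every pair with an accepted pattern is separated by at least one of them. Fix these maps.

**Claim 1.** *Suppose that at the start of a round of phase $S$, no record is $T$-live for any accepted $T\subsetneq S$, and $\Lambda$ records are $S$-live. Then the expected number of $S$-live records after the round is at most $\Lambda/\lambda$.*

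*Proof of Claim 1.* Call $(v,j)$ a *token* if $\chi_j$ separates some unserved pair $(p,v)$ with pattern $S$. A record is $S$-live exactly when it has a token, and no new tokens ever appear.

Let $(v,j)$ and $(v',j)$ be tokens at the start of the round. Let $p$ be any probe such that $(p,v)$ has pattern $S$ and is separated by $\chi_j$. On $S$, the probe equals $v$. Outside $S$, its entries have colour 1 and those of $v'$ have colour 0. Therefore

$$
\mathrm{ag}(p,v')=\mathrm{ag}(v,v')\cap S.
\tag{2}
$$

*Step 1: the tokens of one colouring project to a duplicate-free family.* Put $F_j=\{v|_S:(v,j)\text{ is a token}\}$. Suppose that two tokens $(v,j)$ and $(v',j)$ have different projections, and that $T=\mathrm{ag}(v,v')\cap S$ is accepted. Then $T\subsetneq S$, and we may assume $v'_0<v_0$.

Take a probe $p$ witnessing that $(v,j)$ is a token. By (2), the pair $(p,v')$ has pattern $T$, so it is served. Thus some node $(i,v'_i)=(i,v_i)$ with $i\in T$ has published a record $b$ with $\mathrm{ag}(p,b)\in\Phi$ and $b_0\le v'_0<v_0$. This record also serves $(p,v)$, a contradiction.

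*Step 2: the projections can be spread over the attribute nodes.* By Step 1, every $F'\subseteq F_j$ satisfies $|F'|\le\lceil\rho\rceil\,|\mathrm{Val}(F')|$. Apply Hall's theorem with $\lceil\rho\rceil$ copies of each value. It assigns to each $x\in F_j$ one of its own values $a_j(x)$, so that no value is used more than $\lceil\rho\rceil$ times for this $j$.

*Step 3: few tokens survive.* Fix $j$ and $x\in F_j$. Let $v^1,\dots,v^\mu$ be the records that have a token with index $j$ and project to $x$, in increasing order of identifier. Write $\ell(a)$ for the number of $S$-live neighbours of an attribute node $a$, and put $a=a_j(x)$. All of $v^1,\dots,v^\mu$ are among these neighbours.

If $a$ publishes one of $v^1,\dots,v^l$, then by (2) it serves every pair $(p,v^l)$ of pattern $S$ that $\chi_j$ separates. The token $(v^l,j)$ then disappears. So the expected number of survivors among these $\mu$ tokens is at most

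$$
\sum_{l=1}^{\mu}\Bigl(1-\frac{l}{\ell(a)}\Bigr)^W\le\sum_{l\ge1}e^{-lW/\ell(a)}\le\frac{\ell(a)}{W}.
$$

Sum over $j$ and $x$, using Step 2 and $\sum_a\ell(a)=k\Lambda$. The expected number of surviving tokens is at most $J\lceil\rho\rceil k\Lambda/W=\Lambda/\lambda$. Every record that is still $S$-live has such a token, which proves the claim. ∎

**Correctness.** Say that phase $S$ *succeeds* if it leaves no $S$-live record. If all earlier phases succeed, Claim 1 applies in each round of the current phase. By Markov's inequality, this phase then fails with probability at most $n\lambda^{-R}\le n^{-2}$. Hence all phases succeed with probability at least $1-2^kn^{-2}$.

Suppose they do, and let $v$ be the partner of $u$ with least identifier. The pair $(u,v)$ is served, so an attribute node of $u$ has published a partner $b$ of $u$ with $b_0\le v_0$. Published records belong to the table, so $b=v$. For the same reason, a record without partners never stores one.

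**Realisability.** Two initial layers let each record learn its own tuple. In each round, a live record $v$ writes $W$ words of the form (random priority, $v$), and every other record writes $W$ copies of a word $\infty$ larger than all of these. Each attribute node takes the coordinatewise minimum.

With independent uniform real priorities, this gives exactly the required samples. There are polynomially many priorities, so truncating them to $C\log n$ bits, for a large constant $C$, changes the run with probability $O(n^{-2})$.

A record receives its $k$ messages in $k$ disjoint blocks of coordinates, selected by edge type and padded with $\infty$. This too is a minimum. A round takes two layers, so the depth is $O(R)$. Each node holds $O(RW)$ words of $O(\log n)$ bits, which gives the stated width. ∎

**Remark 1 (Constant depth).** For fixed $0<\varepsilon<1$, the choice $\lambda=\lceil n^\varepsilon\rceil$ gives constant depth and width $O(\rho n^\varepsilon\log^2n)$.

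**Remark 2 (Random features and clustering).** The proof of (b) changes only in its constants if labels range over $[n^4]$. An anonymous network can therefore compute $\mathrm{Dup}_\Phi$ by drawing its labels at random.

The network can also be iterated, with each identifier prefixed by a cluster label that is initially the identifier itself. After each iteration, a record keeps the smaller of its own label and that of the partner it found. After $D\le n$ iterations, with probability $1-O(1/n)$, every connected component of the partner relation with diameter at most $D$ is labelled by its least identifier.

### 5.2 The Gap Below $\sqrt n$

**Definition 3.** An *AND-square* of $\Phi$ is a pair of patterns $A,B$ such that $A\cap B$, $A$ and $B$ are rejected and $A\cup B$ is accepted.

**Theorem 2.** *Let $\Phi$ be a matching rule.*

*(a)* **(Expensive rules.)** *If $\Phi$ has an AND-square, then $\rho_\Phi(n)\ge\lfloor\sqrt n\rfloor/k$.*

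*(b)* **(Cheap rules.)** *If $\Phi$ has no AND-square, then $\rho_\Phi(n)=O(1)$.*

*Consequently, $\kappa_\Phi(n)=\Omega(\sqrt n)$ in the first case and $\kappa_\Phi(n)=O(\log^4n)$ in the second.*

*Proof of part (a).* The sets $A\setminus B$ and $B\setminus A$ are nonempty, since otherwise $A\cup B$ would be rejected. Let $q=\lfloor\sqrt n\rfloor$. For each $(c,c')\in[q]^2$, take the tuple on $A\cup B$ that equals $1$ on $A\cap B$, equals $c$ on $A\setminus B$, and equals $c'$ on $B\setminus A$. Two distinct such tuples have pattern $A$, $B$ or $A\cap B$. We obtain a duplicate-free family with $q^2$ tuples and at most $kq$ values. ∎

*Proof of part (b).* Suppose that $F$ is a duplicate-free $S$-family with $|F|>CN$, where $N=|\mathrm{Val}(F)|$ and $C$ is sufficiently large in terms of $k$. Renumber the fields so that $S=[s]$. We show that $S$ is rejected, which is a contradiction.

**A chain of subfamilies.** A *sunflower with kernel $A\subsetneq S$* is a set of $k+1$ tuples, any two of which agree exactly on $A$. We construct families $F=F_0\supseteq F_1\supseteq\dots\supseteq F_s$ and patterns $A_1,\dots,A_s$. They will satisfy $i\in A_i$, and every member of $F_i$ will lie in a sunflower of $F_{i-1}$ with kernel $A_i$.

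Given $F_{i-1}$, call one of its tuples *bad* if it lies in no sunflower of $F_{i-1}$ whose kernel contains $i$. The bad tuples with a given value in field $i$ contain no sunflower. Viewing each tuple as its set of values, the sunflower lemma bounds their number by $k!\,k^k$. Assign to each tuple that is not bad a kernel witnessing this, and let $F_i$ consist of the tuples with the most frequent kernel $A_i$. Then

$$
|F_i|\ge2^{-k}\bigl(|F_{i-1}|-k!\,k^kN\bigr).
$$

For large $C$, all these families are nonempty. Fix $x\in F_s$.

**Intersections of kernels are rejected.** Put $A_I=\bigcap_{i\in I}A_i$, with $A_\emptyset=S$. We show by induction on $|I|$ that for every nonempty $I\subseteq S$, some $y\in F_{\min I-1}$ has $\mathrm{ag}(x,y)=A_I$.

Let $i=\min I$. There is $y'\in F_i$ with $\mathrm{ag}(x,y')=A_{I\setminus\{i\}}$: take $y'=x$ if $I=\{i\}$, and use the inductive hypothesis otherwise. The tuple $y'$ lies in a sunflower of $F_{i-1}$ with kernel $A_i$. In each field outside $A_i$, at most one of its $k+1$ members agrees with $x$. So some member $y$ differs from $x$ in all those fields. Since $y=y'$ on $A_i$, we have $\mathrm{ag}(x,y)=A_I$.

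As $A_I\ne S$, the tuples $x$ and $y$ are distinct. Thus $\mathcal J=\{A_I:\emptyset\ne I\subseteq S\}$ consists of rejected patterns, and it is closed under intersection.

**Unions of kernels are rejected.** We show by induction on $t$ that the union of any $t$ members of $\mathcal J$ is rejected. The case $t=1$ has just been proved. For $t\ge2$, take $B_1,\dots,B_t\in\mathcal J$ and put $B=B_1\cup\dots\cup B_{t-1}$. Both $B$ and

$$
B\cap B_t=\bigcup_{l<t}(B_l\cap B_t)
$$

are unions of $t-1$ members of $\mathcal J$, and so are rejected. The pattern $B_t$ is rejected as well. Since there is no AND-square, $B\cup B_t$ is rejected.

In particular, $S=A_1\cup\dots\cup A_s$ is rejected. ∎

### 5.3 Every Rational Exponent Above the Gap

Monotone rules have exponents of the form $1-1/d$ with $d$ an integer (Section 6). One might expect further gaps between these values. There are none.

**Theorem 3.** *For every rational $\beta\in[1/2,1)$ there is a matching rule $\Phi$ with the following properties.*

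*(a)* **(Lower bound.)** $\rho_\Phi(n)=\Omega(n^\beta)$.

*(b)* **(Upper bound.)** $\rho_\Phi(n)\le n^\beta$.

*Consequently, $\kappa_\Phi(n)=\tilde\Theta(n^\beta)$.*

**Construction.** Write $\beta=1-d/s$ with positive integers $s\ge2d$. The fields are the subspaces $U\subseteq\mathbb F_2^s$ with $1\le\dim U\le d$. For a subspace $Z$, let $P_Z$ be the set of fields contained in $Z$. The rule rejects the patterns $P_Z$ with $Z\ne\mathbb F_2^s$ and accepts all others. In particular, it rejects $\emptyset=P_{\{0\}}$ and accepts the set of all fields.

*Proof of part (a).* Let $t=\lfloor(\log n)/s\rfloor$. To each linear map $g:\mathbb F_2^s\to\mathbb F_2^t$, associate the tuple whose entry in field $U$ is the restriction $g|_U$. The tuples of distinct maps $g,g'$ agree exactly on $P_{\ker(g-g')}$, which is rejected. This gives a duplicate-free family with $2^{st}\le n$ tuples and at most $k2^{dt}$ values. Its density is $\Omega(n^{1-d/s})$. ∎

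*Proof of part (b).* Let $F$ be a duplicate-free $S$-family with $N$ values. By (1), it suffices to prove $|F|\le N^{s/d}$.

**Case 1: there are $U,U'\in S$, possibly equal, and a field $U''\subseteq U+U'$ with $U''\notin S$.** Two distinct tuples of $F$ agree on some pattern $P_Z\subseteq S$. If this pattern contained $U$ and $U'$, it would contain $U''$. Hence the entries in fields $U$ and $U'$ determine the tuple, and $|F|\le N^2\le N^{s/d}$.

**Case 2: there are no such fields.** Let $Z$ be the union of the subspaces in $S$. If $e,e'\in Z$ and $e+e'\ne0$, the line spanned by $e+e'$ lies in the sum of two members of $S$, and so belongs to $S$. Thus $Z$ is a subspace, and all its lines belong to $S$.

A field of dimension at least 2 is the sum of a line and a field of smaller dimension. Induction on dimension therefore gives $S=P_Z$. Since $S$ is accepted, $Z=\mathbb F_2^s$, and $S$ contains every field.

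Let $e_1,\dots,e_s$ be the standard basis, and let $G$ be the projection of $F$ onto the fields $\langle e_1\rangle,\dots,\langle e_s\rangle$. No proper subspace contains the whole basis, so $|G|=|F|$.

Take $D\subseteq[s]$ with $|D|=d$. Tuples that agree in the field $\langle e_i:i\in D\rangle$ also agree in each field $\langle e_i\rangle$ with $i\in D$. The projection of $G$ onto $D$ therefore has at most $N$ elements. Shearer's inequality gives $|F|=|G|\le N^{s/d}$. ∎

### 5.4 Undecidability of the Exponent

Theorem 2 decides whether $\beta(\Phi)\ge1/2$ by inspecting $4^k$ pairs of patterns. No such test exists for general thresholds.

**Theorem 4.** *No algorithm decides, given a matching rule $\Phi$ and a rational number $\beta$, whether $\beta(\Phi)\ge\beta$.*

*Proof.*

**Construction.** Let $M$ be a matroid of rank $r$ on a set $E$. Deleting loops does not affect whether $M$ is almost entropic, so we assume that $M$ is loopless and $r\ge1$. Let $M'$ be $M$ with one coloop added. The fields are the elements of $M'$, and $\Phi$ rejects exactly the proper flats of $M'$.

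We show that $\beta(\Phi)\ge r/(r+1)$ if and only if $M$ is almost entropic. Yashfe's theorem then completes the proof. By Theorem 1, we may compute $\beta(\Phi)$ from $\rho_\Phi$.

**Only the full pattern matters.** Let $F$ be a duplicate-free $S$-family with $N$ values. If $S$ is not the full set of fields, then it is not a flat. So some independent set $I\subseteq S\cap E$ spans an element outside $S$. No flat contained in $S$ can contain $I$. The entries on $I$ therefore determine the tuple, and $|F|\le N^r$. By (1), such families contribute an exponent of at most $1-1/r<r/(r+1)$.

If $S$ is the full set, the entries on any basis determine the tuple, and $|F|\le N^{r+1}$.

**From families to entropy.** Suppose $\beta(\Phi)\ge r/(r+1)$. Along some sequence $n\to\infty$, there are duplicate-free families on the full pattern with $|F|\le n$ and $|F|/N\ge n^{r/(r+1)-o(1)}$. Then $N\le n^{1/(r+1)+o(1)}$, and (1) gives $|F|\ge n^{1-o(1)}$.

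Let $X$ be uniform on $F$, and put $\eta(A)=H(X_A)/\log N$. Each single field has $\eta\le1$. Each basis $B$ of $M'$ has $\eta(B)=\log|F|/\log N\ge r+1-o(1)$.

Let $I$ be a maximal independent subset of $A$. Since tuples agree on flats, $X_I$ determines $X_A$, so $\eta(A)=\eta(I)\le|I|$. Extending $I$ to a basis $B$ gives $\eta(I)\ge\eta(B)-|B\setminus I|\ge|I|-o(1)$. Thus $\eta$ converges to the rank function of $M'$. Restricting to $E$ shows that $M$ is almost entropic.

**From entropy to families.** Suppose that $M$ is almost entropic, and let $\varepsilon>0$ be small. Choose finite-valued variables $(X_i)_{i\in E}$ whose joint entropies are within $\varepsilon$ of the corresponding ranks. By continuity, their joint distribution may be taken to be rational.

Let $t$ be a large multiple of its denominators, and put $Q=2^t$. Consider all sequences of $t$ joint outcomes having exactly this empirical distribution. Regard each as a tuple on $E$ whose entry in field $i$ is the sequence of values of $X_i$. Let $G$ be the set of these tuples.

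The projection $G_A$ consists of all sequences whose empirical distribution is that of $X_A$, so $|G_A|=2^{tH(X_A)+o(t)}$. Permuting the $t$ positions acts transitively on $G_A$, so all fibres of $G_{A\cup\{e\}}\to G_A$ have the same size. For large $t$, it follows that:

- $|G|\ge Q^{r-2\varepsilon}$;
- each field has at most $Q^{1+2\varepsilon}$ values;
- if $A$ spans $e$, each projection on $A$ occurs with at most $Q^{3\varepsilon}$ values in field $e$.

Process in turn the pairs $(A,e)$ for which $A$ spans $e$. Among the remaining tuples with a given projection on $A$, keep only those with the most frequent value in field $e$. Each step retains at least a $Q^{-3\varepsilon}$ fraction, and there are at most $|E|2^{|E|}$ steps. We are left with a family $G'$ of at least $Q^{r-O(\varepsilon)}$ tuples, any two of which agree on a flat of $M$.

Use the coloop as an extra coordinate and put $F=G'\times[Q]$. This family is duplicate-free, with at least $Q^{r+1-O(\varepsilon)}$ tuples and $O(Q^{1+2\varepsilon})$ values. Take $n=|F|$, let $t\to\infty$, and then let $\varepsilon\to0$. This gives $\beta(\Phi)\ge r/(r+1)$. ∎

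## 6 Worked Examples

**Between one and $r$ agreements.** The rejected patterns are $\emptyset$ and the sets with more than $r$ elements. They are closed under union, so there is no AND-square.

**An odd number of agreements.** If $|A|$, $|B|$ and $|A\cap B|$ are even, then so is $|A\cup B|$. Again there is no AND-square.

**Exactly $r$ agreements, for $1\le r\le k$.** Every accepted pattern $S$ has $r$ fields, so (1) applies with $\alpha=r$. The full grid $[\lfloor n^{1/r}\rfloor]^S$ is duplicate-free. Hence $\rho_\Phi(n)=\Theta(n^{1-1/r})$.

**Monotone rules.** Let $d$ be the largest size of a minimal accepted pattern. Every accepted $S$ contains a minimal one, and the entries on it determine a tuple of a duplicate-free $S$-family. So (1) applies with $\alpha=d$. A grid on a minimal pattern of size $d$ shows that $\rho_\Phi(n)=\Theta(n^{1-1/d})$.

## 7 Discussion

**A minimal-capacity principle.** Table 1 collects the results. Every lower bound holds for unrestricted networks, and every upper bound is attained by a min-network.

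| Matching rule | Capacity | Theorem |
|---|---|---|
| Arbitrary rule $\Phi$ | $\tilde\Theta(\rho_\Phi(n))$ | 1 |
| No AND-square, such as "odd" or "between 1 and $r$" | $O(\log^4n)$ | 2 |
| Some AND-square | $\Omega(\sqrt n)$ | 2 |
| Exactly $r$ agreements | $\tilde\Theta(n^{1-1/r})$ | 1 |
| Monotone, largest minimal pattern of size $d$ | $\tilde\Theta(n^{1-1/d})$ | 1 |
| Subspace rule with parameters $s\ge2d$ | $\tilde\Theta(n^{1-d/s})$ | 3 |

*Table 1: Capacity of matching rules on tables with a fixed number of fields.*

**Symmetry versus capacity.** Consider the two-field separation pair in [14, Section 5.3]. In the first graph, the target shares both values with one record and nothing with the others. In the second, it shares one value with each of two records. The pair therefore separates the rule "exactly one field agrees" just as it separates $\mathrm{Dup}_2$, and both rules need ego IDs in that framework.

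Only $\mathrm{Dup}_2$ has an AND-square. The AND-square is thus the precise form of cross-attribute correlation that stays expensive after identifiers are supplied. Accepting more patterns can remove it: "exactly two" costs $\tilde\Theta(\sqrt n)$, while "one or two" is polylogarithmic.

**Limitations and future work.** The number of fields is fixed, and the constants grow quickly with it. Embeddings have finite precision, and all nodes of a layer share one width. Capacity does not measure running time or learnability. The update functions in Theorem 1(b) run in polynomial time, but we do not claim that small perceptrons realise them, and we report no experiments.

We have not closed the $O(\log^4n)$ factor in Theorem 1, and in particular we have not determined which rules have constant capacity. Nor have we determined which irrational exponents occur. It also remains to extend the characterisation to records with unboundedly many attributes and to soft agreement.
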